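# A Short Proof of Murata's Theorem on Annealed On-line Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murata's theorem gives the mean and the variance of on-line learning with learning rate $1/t$ when the total loss is quadratic with positive definite Hessian. We prove it directly from the update rule, for gradients whose second moment is continuous at the optimum and grows at most quadratically. Its two cases turn out to be the two terms of one formula, which follows from a telescoping sum. For nondegenerate noise, the positive definiteness asserted in the slow case is forced by the sign of the second term. We also correct the boundary case. The same argument extends to smooth non-convex losses with a square-integrable gradient bound, conditionally on staying in a compact part of the basin of a nondegenerate minimum.

## 1 On-line Learning and Its Two Regimes

Consider a learner with parameter $\boldsymbol\theta\in\mathbf R^m$, which receives independent examples $\boldsymbol z_1,\boldsymbol z_2,\dots$ from a distribution $p$ and suffers a loss $d(\boldsymbol z;\boldsymbol\theta)$. The total loss and the second moment of the gradient are

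$$D(\boldsymbol\theta)=E_p\big(d(\boldsymbol Z;\boldsymbol\theta)\big),\qquad G(\boldsymbol\theta)=E_p\big(\nabla d(\boldsymbol Z;\boldsymbol\theta)\nabla d(\boldsymbol Z;\boldsymbol\theta)^T\big).$$

Let $\boldsymbol\theta_*$ be a local minimum of $D$ with positive definite Hessian $Q_*$, and put

$$G_*=G(\boldsymbol\theta_*),\qquad V_*=Q_*^{-1}G_*Q_*^{-1}.$$

The matrix $V_*/t$ is the classical asymptotic variance of batch learning from $t$ examples.

On-line learning starts from a non-random point $\boldsymbol\theta_0$ and applies the rule

$$\hat{\boldsymbol\theta}_{t+1}=\hat{\boldsymbol\theta}_t-\eta_tC\nabla d(\boldsymbol z_{t+1};\hat{\boldsymbol\theta}_t),\tag{1}$$

where $C$ is symmetric and positive definite. We write $\boldsymbol\theta_t$ and $V_t$ for the mean and the variance matrix of $\hat{\boldsymbol\theta}_t$. Their behavior depends on the matrix $K_*=CQ_*$, its eigenvalues $\lambda_1\ge\dots\ge\lambda_m>0$, and the linear operator

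$$\Xi X=K_*X+XK_*^T$$

on symmetric matrices.

Murata [12] analyzes (1) after replacing $D$ by its quadratic approximation and $G(\boldsymbol\theta)$ by the constant $G_*$. The following condition includes his model. It also includes linear least squares with finite fourth moments.

**Condition Q.** On a set that contains $\boldsymbol\theta_*$ and, almost surely, all the estimators,

$$D(\boldsymbol\theta)=D(\boldsymbol\theta_*)+\tfrac12(\boldsymbol\theta-\boldsymbol\theta_*)^TQ_*(\boldsymbol\theta-\boldsymbol\theta_*),\qquad E_p\big(\nabla d(\boldsymbol Z;\boldsymbol\theta)\big)=Q_*(\boldsymbol\theta-\boldsymbol\theta_*),$$

and $G$ is continuous at $\boldsymbol\theta_*$ with $\|G(\boldsymbol\theta)\|\le \mathrm{const}\cdot(1+|\boldsymbol\theta|^2)$.

His main result [12, Theorem 4] concerns the rate $\eta_t=1/(t+1)$. It states that the variance has order $t^{-2\lambda_m}$, with a positive definite coefficient, if $\lambda_m<1/2$, and order $1/t$, with an explicit coefficient, otherwise. We call these the slow and the fast regime. His derivation passes through transition densities and Amari's expansion [1], and then substitutes an assumed order for $V_t$ in each regime. It does not verify these orders or the positive definiteness.

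The fast regime goes back to Chung [7], Sacks [13] and Fabian [8], and is treated for learning algorithms in [5, 15]. Martens [10] reworks Murata's analysis for convex quadratic losses. Closest to our Theorem 1 is the work of Chen, Devraj, Bušić and Meyn [6], who study second moments in both regimes for linear recursions with more general, Markovian noise. They use a family of rescaled recursions, a separate lower bound in the slow regime, and a coupling when the noise depends on the parameter. In the slow regime their theorem identifies the exponent for additive noise, but not a limiting coefficient.

The proof below needs no rescaled process, coupling or separate lower bound. The simplification comes from keeping the $1/t$ term in the slow regime, where it is normally discarded. There this term is negative. Since a variance is nonnegative, the leading coefficient must be positive. One scalar lemma thus gives the whole theorem. The complete proof is in A.1–A.3 and uses no result from the references.

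## 2 Asymptotic Behavior of the Mean and the Variance

The moment equations are simplest for the second moment about the optimum,

$$M_t=V_t+(\boldsymbol\theta_t-\boldsymbol\theta_*)(\boldsymbol\theta_t-\boldsymbol\theta_*)^T.$$

**Lemma 1.** *Under Condition Q, the following equations hold exactly:*

$$\boldsymbol\theta_{t+1}-\boldsymbol\theta_*=(I-\eta_tK_*)(\boldsymbol\theta_t-\boldsymbol\theta_*),\tag{2}$$

$$M_{t+1}=(I-\eta_t\Xi)M_t+\eta_t^2\,C\,E\big(G(\hat{\boldsymbol\theta}_t)\big)\,C.\tag{3}$$

Note that $CG_*C=K_*V_*K_*^T$. With $G$ replaced by $G_*$, these are Equations (26) and (27) of [12].

### 2.1 Fixed Learning Rate

Let $\eta_t=\eta$, $\hat{\boldsymbol\theta}_0=\boldsymbol\theta_0$ and $G=G_*$. Then (3) has the fixed point $\eta V_\infty$, where $V_\infty=\Xi^{-1}(CG_*C)$. Subtracting it gives

$$M_t=\eta V_\infty+(I-\eta\Xi)^t(M_0-\eta V_\infty).$$

Together with (2), this is already Theorem 1 of [12].

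### 2.2 Annealed Learning Rate

Under annealing, the sequence $1/t$ takes the place of the fixed point. For $a\ge0$ define

$$r_t(a)=\prod_{k=2}^t\Big(1-\frac ak\Big),\qquad \ell_t(a)=\begin{cases}\dfrac1{(a-1)t},&a\ne1,\\[2mm]\dfrac{\log t}t,&a=1.\end{cases}$$

Since $\log(1-a/k)=-a/k+O(k^{-2})$ for large $k$, we have $r_t(a)=O(t^{-a})$. For $a<2$, the product is positive and has exact order $t^{-a}$.

**Lemma 2.** *Let $a\ge0$, and suppose that a real sequence satisfies*

$$x_t=\Big(1-\frac at\Big)x_{t-1}+\frac{\gamma+o(1)}{t^2}.\tag{4}$$

*Then there is a constant $c$ such that*

$$x_t=c\,r_t(a)+\big(\gamma+o(1)\big)\ell_t(a).\tag{5}$$

*If $a\ge1$, any $c$ may be used. If (4) holds with $\le$, then so does (5).*

For $a>1$ this is a form of Chung's lemma [7], and its proof is the Stolz–Cesàro argument. Two terms of this shape also occur in the upper bounds of [9] and in the exact second moment of the elephant random walk [14]. What matters here is that (5) is an equality for $a<1$ too, and that $\ell_t(a)$ is then negative.

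As in [12], let

$$S_t=\prod_{k=2}^t\Big(I-\frac1kK_*\Big),\qquad R_t=\prod_{k=2}^t\Big(I-\frac1k\Xi\Big).$$

When no sum $\lambda_i+\lambda_j$ equals $1$, the operator $\Xi-I$ is invertible, and we put

$$W=(\Xi-I)^{-1}\big(K_*V_*K_*^T\big).$$

**Theorem 1.** *Assume Condition Q, and let $\eta_t=1/(t+1)$ and $\hat{\boldsymbol\theta}_1=\boldsymbol\theta_0$. Then*

$$\boldsymbol\theta_t=\boldsymbol\theta_*+S_t(\boldsymbol\theta_0-\boldsymbol\theta_*).\tag{6}$$

*There is a symmetric matrix $V'$, positive definite if $G_*$ is positive definite, such that*

$$V_t=\begin{cases}R_tV'+o(t^{-2\lambda_m}),&\lambda_m<\frac12,\\[2mm]\dfrac{\log t}{4t}\big(\Pi V_*\Pi^T+o(1)\big),&\lambda_m=\frac12,\\[2mm]\dfrac1{t+1}W+o(1/t),&\lambda_m>\frac12,\end{cases}\tag{7}$$

*where $\Pi$ is the spectral projection of $K_*$ for the eigenvalue $1/2$. Moreover, if no sum $\lambda_i+\lambda_j$ equals $1$, then*

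$$V_t=R_tV'+\frac1{t+1}W+o(1/t).\tag{8}$$

The proof is in Appendix A.3. Equations (6) and (7) are Murata's theorem with two necessary amendments.

- He includes $\lambda_m=1/2$ in the fast regime. There $W$ is undefined, and (7) gives the correct behavior.
- Positive definiteness of $V'$ needs a hypothesis on the noise, since $V_t=0$ for noiseless gradients.

Equation (8) is stronger than his statement: its two terms are his two cases.

**Corollary 2.** *In the setting of Theorem 1, let $\lambda_m>1/2$. Then*

$$E\big(D(\hat{\boldsymbol\theta}_t)\big)=D(\boldsymbol\theta_*)+\frac1{2t}\operatorname{tr}(Q_*W)+o(1/t),\tag{9}$$

*and $W-V_*$ is positive semidefinite. For $C=Q_*^{-1}$ we have $W=V_*$ and $\boldsymbol\theta_t=\boldsymbol\theta_*+(\boldsymbol\theta_0-\boldsymbol\theta_*)/t$.*

This is the conclusion of [12] that optimally annealed on-line learning matches batch learning to order $1/t$. The optimality of the inverse Hessian is classical [3].

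The finer remainder $O(1/t^2)$ stated for the variance in [12, Corollary 5] misses a logarithm. For $K_*=I$ and $G=G_*$, Equation (3) reads $t(t-1)M_t=(t-1)(t-2)M_{t-1}+(1-1/t)V_*$. Hence

$$V_t=\frac{V_*}t-\frac{V_*}{t(t-1)}\sum_{k=2}^t\frac1k-\frac{(\boldsymbol\theta_0-\boldsymbol\theta_*)(\boldsymbol\theta_0-\boldsymbol\theta_*)^T}{t^2}.$$

## 3 Smooth Loss Functions

This section goes beyond the quadratic model and is not needed for Theorem 1. Murata remarks that, when there are several local minima, his results should be understood conditionally on a basin of attraction. We make this precise as follows.

**Condition B.** There is a compact neighborhood $B$ of $\boldsymbol\theta_*$ with these properties.

- $D$ is $C^\infty$ near $B$. At every $\boldsymbol\theta\in B\setminus\{\boldsymbol\theta_*\}$ we have $D(\boldsymbol\theta)>D(\boldsymbol\theta_*)$ and $\nabla D(\boldsymbol\theta)\ne0$.
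- On $B$, the gradient $\nabla d(\boldsymbol Z;\boldsymbol\theta)$ is continuous in $\boldsymbol\theta$ and has mean $\nabla D(\boldsymbol\theta)$, and $E_p\big(\sup_{\boldsymbol\theta\in B}|\nabla d(\boldsymbol Z;\boldsymbol\theta)|^2\big)<\infty$.
- For some $t_0\ge1$, the event $A=\{\hat{\boldsymbol\theta}_t\in B\text{ for all }t\ge t_0\}$ has positive probability.

**Theorem 3.** *Assume Condition B, with $Q_*$ positive definite, and let $\eta_t=1/(t+1)$. Take all means and variances conditionally on $A$. Then (7) holds, with $V'$ positive definite if $G_*$ is positive definite, and (9) holds when $\lambda_m>1/2$. For some vector $\boldsymbol b$, the mean satisfies*

$$\boldsymbol\theta_t-\boldsymbol\theta_*=\begin{cases}S_t\boldsymbol b+o(t^{-\lambda_m}),&\lambda_m<\frac12,\\ O(t^{-1/2}),&\lambda_m=\frac12,\\ o(t^{-1/2}),&\lambda_m>\frac12.\end{cases}$$

The proof is in Appendix A.5. In general $\boldsymbol b\ne\boldsymbol\theta_0-\boldsymbol\theta_*$, as noiseless descent on $\lambda\theta^2/2+\theta^4$ shows. So the exact formula (6) belongs to the quadratic model.

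For nonlinear recursions, Zhang [16] treats the three regimes in distribution or almost surely. Borkar *et al.* [4] obtain convergence of the covariance in the fast regime, under global stability and Markovian noise, from fourth moment bounds and a central limit theorem. Conditioning on staying near a minimum is used in [11] to bound the mean square error. Our proof applies Lemma 2 to test functions, in the manner of Amari [1]. In the slow regime these functions come from Poincaré's normal form construction [2], which we carry out explicitly.

## 4 Conclusion

In the quadratic model, every entry of the variance in eigen-coordinates obeys the scalar recursion (4), which is solved by comparison with $1/t$. The two terms of the solution give the two regimes of Murata's theorem. For nondegenerate noise, the sign of the second term gives the positivity of the first. Under Condition B the same recursion governs suitable test functions, so the leading-order variance formulas hold conditionally in the basin without a quadratic approximation.

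## A Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

Put $\boldsymbol e=\hat{\boldsymbol\theta}_t-\boldsymbol\theta_*$ and $\boldsymbol g=\nabla d(\boldsymbol z_{t+1};\hat{\boldsymbol\theta}_t)$. Given $\hat{\boldsymbol\theta}_t$, the vector $\boldsymbol g$ has mean $Q_*\boldsymbol e$ and second moment $G(\hat{\boldsymbol\theta}_t)$. Averaging $\boldsymbol e-\eta_tC\boldsymbol g$ gives (2), and averaging $(\boldsymbol e-\eta_tC\boldsymbol g)(\boldsymbol e-\eta_tC\boldsymbol g)^T$ gives (3). All moments involved are finite by induction and the growth bound on $G$. □

### A.2 Proof of Lemma 2

If $a=1$, sum the equation $tx_t-(t-1)x_{t-1}=(\gamma+o(1))/t$.

Let $a\ne1$. The sequence $1/t$ itself satisfies an equation of the form (4):

$$\frac1t=\Big(1-\frac at\Big)\frac1{t-1}+\frac{a-1}{t(t-1)}.$$

Let $k_0$ be the least integer greater than $a$. The product $\rho_t=\prod_{k_0<k\le t}(1-a/k)$ is positive, has exact order $t^{-a}$, and equals $r_t(a)$ if $a<1$. Divide both equations by $\rho_t$. Then $u_t=x_t/\rho_t$ and $w_t=1/(t\rho_t)$ satisfy

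$$u_t-u_{t-1}=\frac{\gamma+o(1)}{a-1}\,(w_t-w_{t-1}),$$

and $w_t$ is eventually monotone, of exact order $t^{a-1}$.

If $a>1$, then $w_t\uparrow\infty$, and we sum up to $t$. If $a<1$, then $w_t\downarrow0$, the series converges absolutely, and we sum beyond $t$. In both cases

$$u_t=c+\frac{\gamma+o(1)}{a-1}\,w_t.$$

Multiplication by $\rho_t$ gives (5). For $a\ge1$, terms of order $t^{-a}$ are $o(\ell_t(a))$, so $c$ is arbitrary.

Finally, $1-a/t>0$ for large $t$. A solution of the inequality therefore stays below the solution of the equation that agrees with it at some large time. □

### A.3 Proof of Theorem 1

Equation (6) follows from (2).

*Coordinates.* Diagonalizing $C^{1/2}Q_*C^{1/2}$ orthogonally gives a matrix $U$ with $UU^T=C$ and $U^TQ_*U=\operatorname{diag}(\lambda_i)$. We use the coordinates $U^{-1}(\boldsymbol\theta-\boldsymbol\theta_*)$, in which

$$\boldsymbol\theta_*=0,\qquad C=I,\qquad K_*=Q_*=\operatorname{diag}(\lambda_i),\qquad K_*V_*K_*^T=G_*.\tag{10}$$

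The operators $\Xi$ and $R_t$ now multiply the $ij$ entry of a matrix by $\lambda_i+\lambda_j$ and $r_t(\lambda_i+\lambda_j)$ respectively.

*Expansion.* By (3) and the growth bound, $x_t=\operatorname{tr}M_t$ satisfies, for a constant $c_0$ and large $t$,

$$x_t\le\Big(1-\frac{2\lambda_m}t\Big)x_{t-1}+\frac{c_0(1+x_{t-1})}{t^2}\le\Big(1-\frac{\lambda_m}t\Big)x_{t-1}+\frac{c_0}{t^2}.$$

So $x_t\to0$ by Lemma 2. For each $\epsilon>0$, Condition Q gives $\|G(\boldsymbol\theta)-G_*\|\le\epsilon+c_\epsilon|\boldsymbol\theta|^2$ with some constant $c_\epsilon$. Hence $E(G(\hat{\boldsymbol\theta}_t))\to G_*$.

Now subtract the outer square of (2) from (3). Since $\boldsymbol\theta_t\to0$, we get

$$V_t^{ij}=\Big(1-\frac{\lambda_i+\lambda_j}t\Big)V_{t-1}^{ij}+\frac{G_*^{ij}+o(1)}{t^2}.\tag{11}$$

Lemma 2 gives a symmetric matrix $V'$ with

$$V_t^{ij}=r_t(\lambda_i+\lambda_j)\,V'^{\,ij}+\big(G_*^{ij}+o(1)\big)\,\ell_t(\lambda_i+\lambda_j).\tag{12}$$

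This is (8) when no $\lambda_i+\lambda_j$ equals $1$. In all cases its largest terms give (7).

*Positivity.* Let $G_*$ be positive definite. For positive numbers $\alpha_i$, the map

$$X^{ij}\longmapsto\frac{X^{ij}}{\alpha_i+\alpha_j}=\int_0^\infty e^{-\alpha_is}X^{ij}e^{-\alpha_js}\,ds\tag{13}$$

preserves positive definiteness and semidefiniteness. Restrict all matrices to the block of indices with $\lambda_i<1/2$. There $(I-\Xi/k)^{-1}$ has the form (13) for every $k\ge1$, with $\alpha_i=1/2-\lambda_i/k$. By (12),

$$R_tV'=V_t+\frac1t\Big((I-\Xi)^{-1}G_*+o(1)\Big).$$

The right side is positive definite for large $t$, because $V_t$ is a variance. Applying $R_t^{-1}$ shows that this block of $V'$ is positive definite. The remaining diagonal entries of $V'$ are arbitrary by Lemma 2. Taking them large makes the whole matrix positive definite. □

*Remark.* One may also read Equations (26) and (27) of [12] as a deterministic system with $V_1=0$, without any underlying process. That system satisfies (11), so (6)–(8) hold for it. On the block above, summing the recursion gives

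$$V'=\sum_{k\ge2}k^{-2}R_k^{-1}\big(G_*-K_*\boldsymbol\theta_{k-1}\boldsymbol\theta_{k-1}^TK_*\big).$$

Every term is positive definite if $G_*$ is positive definite and $\boldsymbol\theta_0$ is near the optimum, which is the region considered in [12].

### A.4 Proof of Corollary 2

The expected excess loss is $\frac12\operatorname{tr}(Q_*M_t)$, and $M_t-V_t=O(t^{-2\lambda_m})=o(1/t)$. This proves (9). Next,

$$(\Xi-I)(W-V_*)=(K_*-I)V_*(K_*-I)^T.$$

In the coordinates (10), $(\Xi-I)^{-1}$ has the form (13) with $\alpha_i=\lambda_i-1/2$. So $W-V_*$ is positive semidefinite, and it vanishes for $K_*=I$. In that case $S_t=I/t$. □

### A.5 Proof of Theorem 3

Use the coordinates (10) and normalize $D(0)=0$. Let $A_t$ be the event that $\hat{\boldsymbol\theta}_k\in B$ for $t_0\le k\le t$, and put

$$\langle f\rangle_t=\frac{E\big(f(\hat{\boldsymbol\theta}_t)1_{A_t}\big)}{\Pr(A)},\qquad Lf=\nabla D^T\nabla f,\qquad\gamma_f=\tfrac12\operatorname{tr}\big(G_*\nabla\nabla f(0)\big).$$

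Fix a smooth function $\psi\ge0$ that equals $1$ near $0$ and vanishes outside $B$. Bounds of the form $O(|\boldsymbol\theta|^n)$ are meant on $B$.

We shall use the following crude bound. For $0\le\beta\le a$ and $\beta<a'\le1$,

$$0\le x_t\le\Big(1-\frac at\Big)x_{t-1}+O(t^{-1-a'})\quad\Longrightarrow\quad x_t=O(t^{-\beta}).\tag{14}$$

To see this, replace $a$ by $\beta$, divide by $r_t(\beta)$ and sum.

*One step.* Let $f$ be $C^2$ with compact support. For $\boldsymbol\theta\in B$ and $\boldsymbol g=\nabla d(\boldsymbol Z;\boldsymbol\theta)$, Taylor's formula gives $E_p\big(f(\boldsymbol\theta-\boldsymbol g/t)\big)=f(\boldsymbol\theta)-Lf(\boldsymbol\theta)/t+h_t(\boldsymbol\theta)/t^2$, where

$$h_t(\boldsymbol\theta)=E_p\int_0^1(1-s)\,\boldsymbol g^T\nabla\nabla f(\boldsymbol\theta-s\boldsymbol g/t)\,\boldsymbol g\,ds.$$

The functions $h_t$ are uniformly bounded on $B$. By dominated convergence, $h_t(\boldsymbol\theta)\to\gamma_f$ as $(t,\boldsymbol\theta)\to(\infty,0)$. If $f$ vanishes outside $B$, then $f(\hat{\boldsymbol\theta}_t)1_{A_t}=f(\hat{\boldsymbol\theta}_t)1_{A_{t-1}}$, so

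$$\langle f\rangle_t=\langle f\rangle_{t-1}-\frac1t\langle Lf\rangle_{t-1}+\frac1{t^2}\langle h_t\rangle_{t-1}.\tag{15}$$

If instead $f\ge0$, the same relation holds with $\le$.

*Concentration.* Take an integer $n\ge3$ and $0<a<n\lambda_m$. On $B$ let $f=D^{n/2}e^{\kappa D}$ with $\kappa>0$. This function lies between two positive multiples of $|\boldsymbol\theta|^n$. It extends to a nonnegative $C^2$ function with compact support, and $\gamma_f=0$. On $B\setminus\{0\}$,

$$\frac{Lf}f=n\frac{|\nabla D|^2}{2D}+\kappa|\nabla D|^2.$$

The first term exceeds $a$ near $0$, because $\liminf_{\boldsymbol\theta\to0}|\nabla D|^2/(2D)=\lambda_m$. On the rest of $B$, the second term exceeds $a$ if $\kappa$ is large. Therefore

$$\langle f\rangle_t\le\Big(1-\frac at\Big)\langle f\rangle_{t-1}+\frac{\langle h_t\rangle_{t-1}}{t^2}.$$

With $n=3$, (14) yields

$$\langle|\boldsymbol\theta|^3\rangle_t=O(t^{-\beta})\qquad\text{for every }\beta<\min(3\lambda_m,1).\tag{16}$$

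Since also $\langle1\rangle_t\to1$, it follows that $\langle h_t\rangle_{t-1}\to\gamma_f$ for every $C^2$ function $f$ with compact support. Let $N$ be the least integer with $N\ge3$ and $N\lambda_m>1$. With $n=N$ and $a>1$, Lemma 2 now yields

$$\langle|\boldsymbol\theta|^N\rangle_t=o(1/t).\tag{17}$$

*Expansion.* Suppose that a polynomial $f$ satisfies $Lf=af+O(|\boldsymbol\theta|^N)$ with $a\ge0$. The function $\psi f$ satisfies the same relation, so (15) and (17) show that $\langle\psi f\rangle_t$ obeys (4) with $\gamma=\gamma_f$. Since $f-\psi f=O(|\boldsymbol\theta|^N)$, Lemma 2 and (17) give

$$\langle f\rangle_t=c_f\,r_t(a)+\big(\gamma_f+o(1)\big)\ell_t(a).\tag{18}$$

For $f=1$ and $a=0$ the constant must be $1$, so $\Pr(A_t\setminus A)=o(1/t)$. Consequently

$$E\big(f(\hat{\boldsymbol\theta}_t)\mid A\big)=\langle f\rangle_t+o(1/t)$$

for every $f$ bounded on $B$. In particular, (18) holds for conditional means.

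*The case $\lambda_m\ge1/2$.* Here $N=3$. Equation (18) applies to $f=\theta^i\theta^j$, with $a=\lambda_i+\lambda_j$ and $\gamma_f=G_*^{ij}$. So the second moments have the form (12), and $\langle|\boldsymbol\theta|^2\rangle_t=O(t^{-1}\log t)$.

For $f=\psi\theta^i$ we have $Lf=\lambda_if+O(|\boldsymbol\theta|^2)$. By (15), for large $t$,

$$|\langle f\rangle_t|\le\Big(1-\frac{\lambda_i}t\Big)|\langle f\rangle_{t-1}|+O(t^{-2}\log t).$$

By (14), the mean is $O(t^{-\beta})$ with $\beta=\min(\lambda_m,3/4)$. This proves the claims on the mean, and subtracting its outer square from the second moment proves (7). Equation (9) follows from $D=\frac12\boldsymbol\theta^TQ_*\boldsymbol\theta+O(|\boldsymbol\theta|^3)$ and (17).

*The case $\lambda=\lambda_m<1/2$.* By (16), $\langle|\boldsymbol\theta|^3\rangle_t=O(t^{-a'})$ for some $a'\in(2\lambda,1)$. If $\lambda_i>\lambda$, apply (15) to $f=\psi\cdot(\theta^i)^2$, which satisfies $Lf=2\lambda_if+O(|\boldsymbol\theta|^3)$. Then (14) shows that $\hat\theta_t^i$ has conditional mean square $o(t^{-2\lambda})$.

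Next let $\boldsymbol u\ne0$ satisfy $K_*\boldsymbol u=\lambda\boldsymbol u$. There is a polynomial $\phi$ with

$$\phi=\boldsymbol u^T\boldsymbol\theta+O(|\boldsymbol\theta|^2),\qquad L\phi=\lambda\phi+O(|\boldsymbol\theta|^N).$$

Indeed, $(L-\lambda)\boldsymbol u^T\boldsymbol\theta=O(|\boldsymbol\theta|^2)$, and each monomial $q=\theta^{i_1}\cdots\theta^{i_k}$ with $k\ge2$ satisfies

$$(L-\lambda)q=(\lambda_{i_1}+\dots+\lambda_{i_k}-\lambda)\,q+O(|\boldsymbol\theta|^{k+1})$$

with a positive coefficient. Adding multiples of these monomials removes the error terms of degrees $2,\dots,N-1$ in turn.

Apply (18) to $\phi$ with $a=\lambda$, and to $\phi^2$ with $a=2\lambda$ and $\gamma_{\phi^2}=\boldsymbol u^TG_*\boldsymbol u$. The conditional mean of $\phi(\hat{\boldsymbol\theta}_t)$ is $c_\phi r_t(\lambda)+O(1/t)$, so its square is $c_\phi^2r_t(\lambda)^2+o(1/t)$. The sequence $r_t(\lambda)^2$ obeys (4) with $a=2\lambda$ and $\gamma=0$, so it is a constant multiple of $r_t(2\lambda)$ up to $o(1/t)$. Thus, for some constant $c$,

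$$\operatorname{Var}\big(\phi(\hat{\boldsymbol\theta}_t)\mid A\big)=c\,r_t(2\lambda)-\frac{\boldsymbol u^TG_*\boldsymbol u+o(1)}{(1-2\lambda)t}.$$

The left side is nonnegative. Hence $c>0$ if $G_*$ is positive definite.

Finally, $\phi(\hat{\boldsymbol\theta}_t)-\boldsymbol u^T\hat{\boldsymbol\theta}_t$ has conditional mean square $O(\langle|\boldsymbol\theta|^3\rangle_t)=o(t^{-2\lambda})$. Therefore

$$\frac{\boldsymbol u^T\boldsymbol\theta_t}{r_t(\lambda)}\to c_\phi,\qquad\frac{\boldsymbol u^TV_t\boldsymbol u}{r_t(2\lambda)}\to c.$$

These limits define $\boldsymbol b$ and, by polarization, $V'$ on the eigenspace of $\lambda$. Extend $\boldsymbol b$ by zeros and $V'$ by an identity block. By the Cauchy–Schwarz inequality, the remaining entries of $\boldsymbol\theta_t$ are $o(t^{-\lambda})$ and those of $V_t$ are $o(t^{-2\lambda})$. The remaining entries of $R_tV'$ are also $o(t^{-2\lambda})$, which completes the proof. □
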